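\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Batched Structured Bandits: Optimal Regret and a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study batched bandits whose mean rewards obey an arbitrary known structure inside a $d$-dimensional linear model. Matching regret bounds for $M$ batches have so far been obtained one structure at a time. We determine the optimal $M$-batch regret of every structure, for every $M$, within a factor polynomial in $d$ and $\log T$, and show that one policy, BaME (batched model elimination), attains it. We then classify all structures defined by polynomial inequalities with rational coefficients. The number of batches needed to attain the sequential minimax regret within logarithmic factors is always $\Theta(1)$, $\Theta(\log\log T)$ or $\Theta(\log T/\log\log T)$. For the problem-dependent regret there is still no rate between $1$ and $\log\log T$, but infinitely many rates appear above it. Finally, a static grid can need exponentially more batches than an adaptive one, even for the minimax regret of a one-parameter model.
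\end{abstract}

\section{Introduction and Main Results}
A trial that enrolls patients in groups, or a seller who sees sales figures only a few times, has to learn in batches. For unrelated arms the cost of this restriction was found by Perchet, Rigollet, Chassang and Snowberg \cite{PRCS16} and by Gao, Han, Ren and Zhou \cite{GHRZ19}. With $M$ batches and horizon $T$, the minimax regret grows as $T^{1/(2-2^{1-M})}$ and the problem-dependent regret as $T^{1/M}$. Matching sequential learning within logarithmic factors therefore takes $\Theta(\log\log T)$ and $\Theta(\log T/\log\log T)$ batches, respectively. In applications, however, the arms are related: a dose-response curve is unimodal, a demand curve is parametric, a reward matrix has low rank. We ask what $M$ batches can achieve under an arbitrary structure, and which numbers of batches can ever be required.

Let $\calA\subset\bR^d$ be a compact set of arms and $\Theta\subseteq\bR^d$ a set of models, both nonempty and known. Under the model $\theta$, a pull of arm $a$ returns an independent $\mathcal N(\ip\theta a,1)$ reward. The optimal value is $v(\theta)=\max_{a\in\calA}\ip\theta a$, and the gaps $\Delta(\theta,a)=v(\theta)-\ip\theta a$ are assumed to be at most $1$. Nothing else is assumed about $\Theta$. Taking $\calA$ to be the standard basis gives every structured $K$-armed bandit. Taking monomials as features gives every family of polynomial reward functions of bounded degree.

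An $M$-batch policy uses a grid $0=t_0\le t_1\le\cdots\le t_M=T$. It chooses the arms $a_t$ for $t_{j-1}<t\le t_j$ from the first $t_{j-1}$ rewards and an independent random seed. As in \cite{GHRZ19}, the grid is \emph{static} if it is fixed in advance, and \emph{adaptive} if $t_j$ may depend on the same information as these arms. Grids are adaptive unless we say otherwise. Given a weight $w:\Theta\to[0,1]$, define the loss $\ell(\theta,a)=w(\theta)\Delta(\theta,a)$ and the optimal regret
\[
R^\star(M,T)\triangleq\inf_{M\text{-batch policies}}\ \sup_{\theta\in\Theta}\ \bE_\theta\sum_{t=1}^T\ell(\theta,a_t).
\]
The choice $w\equiv1$ gives the \emph{minimax regret}. For finite $\calA$, letting $w(\theta)$ be the smallest positive gap (zero if there is none) gives the \emph{problem-dependent regret} of \cite{GHRZ19}. We call $(\calA,\Theta,w)$ a \emph{problem}. Its \emph{batch complexity} is
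\[
M^\star(T)\triangleq\min\big\{M:\ R^\star(M,T)\le(\log T)^\kappa\,(1+R^\star(T,T))\big\},
\]
where $\kappa\ge3$ is any fixed constant. None of the rates below depends on $\kappa$.

Our bounds are expressed through a deterministic object. Throughout, $k=d+1$, and for $B=(\theta_1,\dots,\theta_k)\in\Theta^k$ we write $L_B(a)=\frac1k\sum_{i}\ell(\theta_i,a)$.

\begin{definition}\label{def.ladder}
A \emph{ladder} of length $M$, level $\rho>0$ and real horizon $T\ge1$ consists of a center $\mu\in\Theta$ and tuples $B_1,\dots,B_M\in\Theta^k$ such that, for every $a\in\calA$,
\begin{equation}\label{eq.ladder}
\rho\,\ip{\nu-\mu}a^2\le L_{B_j}(a)\quad(j<M,\ \nu\in B_{j+1}),\qquad\qquad \rho\le T\,L_{B_M}(a).
\end{equation}
Let $\rho_M(T)$ be the larger of $1$ and the supremum of the levels of such ladders. Define $\rho_\infty(T)$ in the same way from ladders of length two with $B_1=B_2$.
\end{definition}

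In words, any experiment that separates a model in $B_{j+1}$ from $\mu$ is expensive under some model in $B_j$. Our first result is an upper bound.

\begin{theorem}\label{thm.upper}
For every problem, $M\ge1$ and $T\ge2$, the policy of Section \ref{sec.policy} gives
\[
R^\star(M,T)\le C\,d^3M\log(dT)\cdot\rho_M(T),
\]
where $C$ is a numerical constant. Moreover, $\rho_\infty(T)\le\rho_M(T)\le4d^3\,T^{d/(M-1)}\rho_\infty(T)$ for $M\ge2$.
\end{theorem}

The next theorem shows that no policy does substantially better.

\begin{theorem}\label{thm.lower}
For every problem, $M\ge1$ and $T\ge1$,
\[
1+R^\star(M,T)\ge\frac{\rho_M(T)}{e(d+1)^2M^2},\qquad\qquad 1+R^\star(T,T)\ge\frac{\rho_\infty(T)}{e(d+1)^2}.
\]
\end{theorem}

Applying both theorems for $M\le\lceil\log T\rceil+1$, and monotonicity in $M$ beyond that, gives the following.

\begin{corollary}\label{cor.main}
Fix a problem. Uniformly in $M$, the quantities $1+R^\star(M,T)$ and $\rho_M(T)$ agree within a factor $O(\log^2T)$, and so do $1+R^\star(T,T)$ and $\rho_\infty(T)$. For large $T$, we have $M^\star(T)\le M$ if $\rho_M(T)/\rho_\infty(T)=O(\sqrt{\log T})$, and $M^\star(T)>M$ if this ratio exceeds $(\log T)^{\kappa+5}$. In particular, $M^\star(T)=O(\log T/\log\log T)$.
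\end{corollary}

This characterization loses nothing in the number of batches, which makes a classification possible. Call a problem \emph{semialgebraic} if $\calA$, $\Theta$ and the graph of $w$ are defined by finite Boolean combinations of polynomial inequalities with rational coefficients. Examples are unimodal, convex and Lipschitz bandits with finitely many arms, and linear, sparse, low-rank and polynomial bandits on balls or rational polytopes.

\begin{theorem}\label{thm.gap}
For every semialgebraic problem there are rational numbers $\alpha_1\ge\alpha_2\ge\cdots$ with a rational limit $\alpha$ such that $1+R^\star(M,T)=\widetilde\Theta(T^{\alpha_M})$ for each fixed $M$, and $1+R^\star(T,T)=\widetilde\Theta(T^\alpha)$. If $\alpha_M=\alpha$ for some $M$, then $M^\star(T)=O(1)$. Otherwise $\alpha_M-\alpha\ge2^{-O(M)}$ and $M^\star(T)=\Omega(\log\log T)$.
\end{theorem}

Thus $\log\log T$ is the smallest unbounded batch complexity. Our main result lists all the possibilities for the minimax regret.

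\begin{theorem}\label{thm.tri}
Every semialgebraic problem with $w\equiv1$ is of exactly one of the following types, and each type occurs.
\begin{enumerate}
\item[(I)] $\alpha_M=\alpha$ for all large $M$, and $M^\star(T)=\Theta(1)$.
\item[(II)] $\alpha_M-\alpha=2^{-\Theta(M)}$, and $M^\star(T)=\Theta(\log\log T)$.
\item[(III)] $\alpha=0$, $\alpha_M=\Theta(1/M)$, and $M^\star(T)=\Theta(\log T/\log\log T)$.
\end{enumerate}
\end{theorem}

So the two rates found in \cite{PRCS16,GHRZ19} are the only unbounded ones, and the larger occurs only when the sequential regret is at most polylogarithmic. One might expect the same list for the problem-dependent regret, but there the list is infinite.

\begin{theorem}\label{thm.exotic}
For every integer $p\ge1$ there is a semialgebraic class with $2p+2$ arms whose problem-dependent regret has $\alpha_M=\Theta(M^{-p})$ and $M^\star(T)=\Theta\big((\log T/\log\log T)^{1/p}\big)$.
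\end{theorem}

For unrelated arms, adaptive grids improve the minimax regret by at most logarithmic factors \cite{GHRZ19}. Structure changes this.

\begin{theorem}\label{thm.static}
There is a one-parameter semialgebraic class on which polylogarithmic minimax regret is attainable with $O(\log\log T)$ batches on an adaptive grid, but needs $\Omega(\log T/\log\log T)$ batches on a static grid.
\end{theorem}

These results concern the dependence on $T$ and $M$. They are not sharp in the dimension, so they do not recover the dependence on the number of arms in \cite{GHRZ19}. We leave open whether Theorem \ref{thm.exotic} exhausts the intermediate rates, and whether Theorem \ref{thm.tri} also holds for static grids.

\subsection{Related works}
The sufficiency of $O(\log\log T)$ batches for unrelated arms goes back to \cite{CDS13}, and the rates for every $M$ are due to \cite{PRCS16,GHRZ19}. Later papers treat linear and linear contextual bandits \cite{EKMM21,Han20,RYZ21}, Lipschitz bandits \cite{FHW22}, nonparametric contextual bandits \cite{JM24} and kernelized bandits \cite{MCS26}. Each analyzes one class, and the contextual and nonparametric classes lie outside our setting. Upper bounds under general eluder-type conditions appear in \cite{XWY23}, and worst-case tradeoffs between rounds and cost for stochastic covering in \cite{GGN21}. Neither determines the optimal cost of a given class for a given number of rounds.

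Sequential structured bandits are studied in \cite{GL97,LM14,CMP17} and, in great generality, through the decision-estimation coefficient \cite{FKQR21,FGH23}. The quantity $\rho_\infty$ is a relative of that coefficient, since both compare regret with information around a reference model. Our Theorem \ref{thm.lower} extends the adaptive-grid argument of \cite{GHRZ19}, which uses one reference model and one family of alternatives per batch. Theorem \ref{thm.upper} shows that arguments of this form are essentially tight for every structure.

The policy is built from known tools. These are barycentric spanners \cite{AK08} and the rescaling of features by gaps before choosing a design \cite{FKQR21,ZFLM22}. Lemma \ref{lem.det} uses a determinant potential, as in \cite{APS11}. Our classification is in the spirit of the classification of regret rates in partial monitoring \cite{Bar14,KLK20} and of gap theorems for rounds in distributed computing \cite{CP19}. Real algebraic geometry was used to obtain rational exponents for stochastic games in \cite{BK76}, and in quantitative form in \cite{Han11}. We know of no earlier classification of batch complexities.

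\subsection{Organization}
Section \ref{sec.policy} describes the policy and proves Theorem \ref{thm.upper}. Section \ref{sec.lower} proves Theorem \ref{thm.lower}, and Section \ref{sec.class} proves Theorems \ref{thm.gap} and \ref{thm.tri}. Section \ref{sec.ex} exhibits the three types and proves Theorems \ref{thm.exotic} and \ref{thm.static}. Appendix \ref{app.aux} collects standard tools, and Appendix \ref{app.main} proves the lemmas stated in the main text.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. For $S\subseteq\Theta$ let
\[
g_S(a)=\sup_{\theta\in S}\ell(\theta,a),\qquad\qquad\eps(S)=\inf_{a\in\calA}g_S(a),
\]
with $g_\emptyset=0$. Thus $\eps(S)$ is the loss per pull that a single arm can guarantee when the model is known to lie in $S$. Unless called numerical, constants may depend on the problem and on $\kappa$, but not on $M$ or $T$. The notation $\widetilde\Theta$ hides powers of $\log T$, and for fixed $M$ also constants depending on $M$.

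\section{The BaME Policy}\label{sec.policy}

\subsection{Description of the policy}
The policy keeps a set $\widehat S$ of models that fit the data, and prices each arm at its worst loss $g_{\widehat S}(a)$. It selects $d$ representative arms and spends the same budget on each. As soon as some arm is cheap enough to be pulled until the horizon, it commits to that arm. The grid is determined by these prices.

A \emph{spanner} of a subset $X$ of an $n$-dimensional space is a tuple $x_1,\dots,x_n\in X$ such that every $x\in X$ equals $\sum_ic_ix_i$ with all $|c_i|\le2$. Every nonempty bounded set has one (Lemma \ref{lem.spanner}).

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Batched Model Elimination (BaME)}
\textbf{Input:} the problem; horizon $T$; number of batches $M$; budget $\rho\ge1$.\;
\textbf{Initialization:} $\widehat S_1=\Theta$, $\ \Lambda=\log(2dT^2)$, $\ \gamma=144d^2\Lambda$.\;
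\For{$j=1$ \KwTo $M$}{
(a) Put $h_j=g_{\widehat S_j}$. If some arm has $h_j(a)<\rho/T$, pull it until time $T$ and stop. Otherwise, if $j=M$, pull any arm until time $T$ and stop.\;
(b) Choose arms $b_1,\dots,b_d$ such that the vectors $b_i/\sqrt{h_j(b_i)}$ form a spanner of $\{a/\sqrt{h_j(a)}:a\in\calA\}$.\;
(c) In one batch, pull each $b_i$ exactly $n_i=\lceil\gamma\rho/h_j(b_i)\rceil$ times, stopping if time $T$ is reached. Let $\bar Y_i$ be the average reward, rounded to the nearest multiple of $1/T$.\;
(d) Put $\widehat S_{j+1}=\{\nu\in\widehat S_j:\ |\ip\nu{b_i}-\bar Y_i|\le3\sqrt{\Lambda/n_i}\text{ for all }i\in[d]\}$.\;
}
\end{algorithm}

The rounding leaves only countably many histories, so the policy is measurable for every $\Theta$ and $w$.

\subsection{Regret analysis}
We compare the policy with a noiseless recursion. For a center $\mu\in\Theta$ and a budget $\rho\ge1$, let
\begin{equation}\label{eq.rec}
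S_1=\Theta,\qquad S_{j+1}=\big\{\nu\in\Theta:\ \rho\ip{\nu-\mu}a^2\le g_{S_j}(a)\text{ for all }a\in\calA\big\}.
\end{equation}
Write $g_j=g_{S_j}$ and $\eps_j=\eps_j(\mu,\rho)=\eps(S_j)$. By induction, $\mu\in S_{j+1}\subseteq S_j$. The following lemma converts between sequences of sets and ladders.

\begin{lemma}\label{lem.sets}
(a) Let $\mu\in\Theta$ and $\rho>0$. Suppose that nonempty sets $U_1,\dots,U_M\subseteq\Theta$ satisfy
\[
\rho\ip{\nu-\mu}a^2\le g_{U_j}(a)\quad(j<M,\ \nu\in U_{j+1},\ a\in\calA),\qquad\quad\rho\le T\eps(U_M).
\]
Then $\rho\le2k\rho_M(T)$. If $M=2$ and $U_1=U_2$, then $\rho\le2k\rho_\infty(T)$.

(b) For every $\rho\ge1$, we have $\rho_M(T)\le\max\{\rho,\ T\sup_{\mu\in\Theta}\eps_M(\mu,\rho)\}$.
\end{lemma}

The second assertion of Theorem \ref{thm.upper} follows from the next lemma, since $2kd^2\le4d^3$.

\begin{lemma}\label{lem.det}
For $M\ge2$, we have $\rho_\infty(T)\le\rho_M(T)\le2kd^2\,T^{d/(M-1)}\rho_\infty(T)$.
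\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.upper}]
Run BaME with $\rho=3k\rho_M(T)$, and let $\theta$ be the true model. Consider a completed exploration batch. Given the past, each unrounded average deviates from its mean by more than $\sqrt{2\Lambda/n_i}$ with probability at most $2e^{-\Lambda}=1/(dT^2)$. Rounding adds at most $1/\sqrt{n_i}$, and there are at most $T$ such batches. Hence, with probability at least $1-1/T$, the model $\theta$ is never eliminated. The opposite event contributes at most $1$ to the expected loss, so assume that $\theta$ survives.

Let $S_j$ be the recursion \eqref{eq.rec} with center $\theta$. We claim that $\widehat S_j\subseteq S_j$. If this holds for $j$ and $\nu\in\widehat S_{j+1}$, then
\[
\frac{|\ip{\nu-\theta}{b_i}|}{\sqrt{h_j(b_i)}}\le6\sqrt{\frac{\Lambda}{\gamma\rho}}=\frac1{2d\sqrt\rho},\qquad i\in[d].
\]
The spanner property gives $\rho\ip{\nu-\theta}a^2\le h_j(a)\le g_j(a)$ for every arm $a$, which proves the claim.

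Since $\rho>2k\rho_M(T)$, Lemma \ref{lem.sets}(a) applied to $S_1,\dots,S_M$ shows that $\eps_M<\rho/T$. So whenever the policy commits, its arm has loss below $\rho/T$, and the last batch costs at most $\rho$. Each exploration batch costs at most $\sum_in_ih_j(b_i)\le d(\gamma\rho+1)$. The expected loss is therefore at most $Md(\gamma\rho+1)+\rho+1$. To obtain the stated bound we use the following sharper count of the dimension factors.

The loss of $2k$ in Lemma \ref{lem.sets}(a) makes the bound just proved $O(d^4M\Lambda\rho_M(T))$. One factor $d$ is saved by replacing the spanner in step (b) with a G-optimal design. By the Kiefer--Wolfowitz theorem \cite{KW60}, applied within the span of $\calA$ to the closure of $X=\{a/\sqrt{h_j(a)}\}$, there is a finitely supported distribution $q$ on $X$ such that $Q=\sum_xq(x)xx^\top$ satisfies $x^\top Q^{-1}x\le2d$ on $X$. Pull the arm $b$ corresponding to $x$ exactly $\lceil\gamma'\rho\,q(x)/h_j(b)\rceil$ times, with $\gamma'=72d^2\Lambda$. By Carath\'eodory's theorem $q$ needs at most $d^2+1$ support points, so the batch costs at most $\gamma'\rho+d^2+1$. Its design matrix $V=\sum_ta_ta_t^\top$ satisfies $V\succeq\gamma'\rho\,Q$.

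Let $\bar Y=V^{-1/2}\sum_ta_tY_t$, where $Y_t$ are the rewards of the batch, with coordinates rounded to multiples of $1/T$. Before rounding, $\bar Y-V^{1/2}\theta$ is standard normal. In step (d), keep the models with $\|V^{1/2}\nu-\bar Y\|_\infty\le3\sqrt\Lambda$. The probability that $\theta$ is ever eliminated is again at most $1/T$, and any two surviving models satisfy
\[
\ip{\nu-\theta}x^2\le\|V^{1/2}(\nu-\theta)\|_2^2\cdot x^\top V^{-1}x\le36d\Lambda\cdot\frac{2d}{\gamma'\rho}=\frac1\rho,\qquad x\in X.
\]
Thus $\widehat S_j\subseteq S_j$ as before, and the expected loss is at most $M(\gamma'\rho+d^2+1)+\rho+1=O(d^3M\Lambda\rho_M(T))$.
\end{proof}

\section{Lower Bound}\label{sec.lower}
This section proves Theorem \ref{thm.lower}. Fix a policy whose expected loss is at most $R$ under every model. Let $\calF_t$ be generated by its random seed and the first $t$ rewards. By Markov's inequality,
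\begin{equation}\label{eq.markov}
\bP_\nu\Big(\sum_{t\le T}\ell(\nu,a_t)\ge\rho\Big)\le\frac R\rho\qquad\text{for all }\nu\in\Theta,\ \rho>0.
\end{equation}
We transfer this bound to the center of a ladder with Lemma \ref{lem.change}.

\subsection{Adaptive grid}
Take a ladder of length $M$ and level $\rho$. The proof in \cite{GHRZ19} locates a batch that ends too late. We instead locate a batch that spends too much. Put $X_0=0$ and $X_j=\sum_{t\le t_j}L_{B_j}(a_t)$. By \eqref{eq.ladder} we have $X_M\ge\rho$, so $X_{j-1}<\rho\le X_j$ for some $j$. Since $L_{B_j}$ is an average, the $Mk$ events
\[
A_{j,\nu}=\Big\{X_{j-1}<\rho,\ \ \sum_{t\le t_j}\ell(\nu,a_t)\ge\rho\Big\},\qquad j\in[M],\ \nu\in B_j,
\]
cover the sample space.

The event $A_{j,\nu}$ belongs to $\calF_{t_{j-1}}$, because batch $j$ is chosen at time $t_{j-1}$. On this event, \eqref{eq.ladder} gives $\sum_{t\le t_{j-1}}\ip{\nu-\mu}{a_t}^2\le X_{j-1}/\rho\le1$. Lemma \ref{lem.change} and \eqref{eq.markov} yield $\bP_\mu(A_{j,\nu})\le\sqrt{eR/\rho}$. Summing over the events gives $1\le Mk\sqrt{eR/\rho}$, which is the first bound.

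\subsection{Sequential policies}
Take a ladder of length two and level $\rho$ with $B_1=B_2=B$. Let $\tau\le T$ be the first time at which $\sum_{t\le\tau}L_B(a_t)\ge\rho$. Since $a_t$ is $\calF_{t-1}$-measurable, $\tau-1$ is a stopping time. The $k$ events $\{\sum_{t\le\tau}\ell(\nu,a_t)\ge\rho\}$, $\nu\in B$, lie in $\calF_{\tau-1}$ and cover the sample space. Also $\sum_{t<\tau}\ip{\nu-\mu}{a_t}^2\le1$ for each $\nu\in B$. As before, $1\le k\sqrt{eR/\rho}$, which is the second bound. \qed

\section{Classification}\label{sec.class}

\subsection{The gap below $\log\log T$}
The definition of $R^\star(M,T)$ alternates $M$ times between decisions and observations. A ladder, in contrast, is described by one existential block of $O(M)$ real variables. Eliminating a single block of quantifiers produces polynomials of degree $2^{O(M)}$, and this limits the possible exponents.

\begin{lemma}\label{lem.exponent}
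For every semialgebraic problem there is an integer $C$ with the following property. For each $M$, with $D=2^{CM}$, there is a fraction $\alpha_M\in[0,1]$ with denominator at most $D$ such that
\[
|\log_2\rho_M(T)-\alpha_M\log_2T|\le3D\qquad\text{whenever }\log_2T\ge12D^3.
\]
There is also a rational $\alpha\in[0,1]$ such that $\rho_\infty(T)=\Theta(T^\alpha)$ on $[1,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.gap}]
The regret exponents follow from Lemma \ref{lem.exponent} and Corollary \ref{cor.main}. Deleting $B_1$ from a ladder leaves a ladder, so $\rho_M$ and $\alpha_M$ are nonincreasing in $M$. Lemma \ref{lem.det} gives $0\le\alpha_M-\alpha\le d/(M-1)$. If $\alpha_M=\alpha$, then $\rho_M/\rho_\infty$ is bounded, and $M^\star(T)\le M$ for large $T$.

Otherwise, let $q$ be the denominator of $\alpha$. Then $\alpha_M-\alpha\ge1/(q2^{CM})$ for every $M$. Choose the largest $M$ with $D=2^{CM}\le(\log_2T)^{1/4}$, so that $M=\Theta(\log\log T)$. For large $T$, Lemma \ref{lem.exponent} applies and gives
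\[
\log_2\frac{\rho_M(T)}{\rho_\infty(T)}\ge\frac{\log_2T}{qD}-3D-O(1)\ge\sqrt{\log T}.
\]
Corollary \ref{cor.main} now shows that $M^\star(T)>M$.
\end{proof}

\subsection{Reduction to one dimension}
For the rest of this section let $w\equiv1$. The recursion \eqref{eq.rec} acts on functions, but we show that it is governed by a single number. After a short initial phase, the prices of arms with large gaps have settled. Every other arm has a mean close to the optimal value, so it reveals little beyond that value. For $\mu\in\Theta$ and $r,t\ge1$, define
\[
W(\mu,r,t)=\Big\{\nu\in\Theta:\ t\,(v(\nu)-v(\mu))^2\le1,\ \ r\ip{\nu-\mu}a^2\le\Delta(\mu,a)+\tfrac1r\ \text{ for all }a\in\calA\Big\},
\]
and put $E(\mu,r,t)=\eps(W(\mu,r,t))$. The set $W$ contains $\mu$ and shrinks as $r$ or $t$ grows. The first lemma says that the recursion enters these sets.

\begin{lemma}\label{lem.enter}
For every center $\mu$ and budget $\rho\ge1$, we have $g_j\le2\Delta(\mu,\cdot)+9\rho^{2^{1-j}-1}$. Now let $r\ge2$, $J\ge2$ and $\rho=(9r)^{1/(1-2^{1-J})}$, and put $s_j=r/(4\eps_j)\in(0,\infty]$. Then $s_j$ is nondecreasing, $s_J\ge r^2/4\ge1$, and
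\begin{equation}\label{eq.scalar}
s_{j+1}\ge\frac r{4E(\mu,r,s_j)}\qquad\text{for all }j\ge J\text{ with }s_j<\infty.
\end{equation}
\end{lemma}

The second lemma says that models in $W$ are hard to tell from $\mu$.

\begin{lemma}\label{lem.hide}
If $\mu\in U\subseteq\Theta$ and $\nu\in U\cap W(\mu,r,t)$, then
\begin{equation}\label{eq.hide}
\min\{r,\,t\eps(U)\}\,\ip{\nu-\mu}a^2\le4g_U(a)\qquad\text{for all }a\in\calA.
\end{equation}
Consequently,
\begin{equation}\label{eq.modulus}
\min\{r,\ tE(\mu,r,t)\}\le8k\rho_\infty(t).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm.tri}}
Fix $c_0\ge1$ with $\rho_\infty(t)\le c_0t^\alpha$ for all $t\ge1$. We show that one of the following holds, for some constants $c,C>0$ and all $T\ge1$:
\begin{align}
\rho_M(T)&\le C\,T^{\alpha+2^{-cM}}\quad\text{for all }M\ge C,\label{eq.fast}\\
\alpha=0\ \text{ and }\ \rho_M(T)&\ge c\,T^{c/M}\quad\text{for all }M\ge1.\label{eq.slow}
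\end{align}
Under \eqref{eq.fast}, Corollary \ref{cor.main} gives $M^\star(T)=O(\log\log T)$, and Theorem \ref{thm.gap} leaves only types I and II. Under \eqref{eq.slow}, Lemma \ref{lem.det} and Corollary \ref{cor.main} give type III. Section \ref{sec.types} shows that all three types occur.

\paragraph{Case 1: $\alpha>0$.}
Fix an integer $m\ge1$, and apply Lemma \ref{lem.enter} with $r=32kc_0T^\alpha$ and $J=m+2$. The budget satisfies $\rho\le(9r)^{1+2^{-m}}=O(T^{\alpha+2^{-m}})$. If $j\ge J$ and $s_j\le T$, then $8k\rho_\infty(s_j)<r$. So \eqref{eq.modulus} gives $E(\mu,r,s_j)\le8kc_0s_j^{\alpha-1}$, and \eqref{eq.scalar} gives
\[
T/s_{j+1}\le(T/s_j)^{1-\alpha}.
\]
For $M=J+\lceil m/\alpha\rceil$ we obtain $T/s_M\le T^{2^{-m}}$, and hence $T\eps_M\le rT^{2^{-m}}$, for every center. By Lemma \ref{lem.sets}(b), $\rho_M(T)=O(T^{\alpha+2^{-m}})$. Since $M=O(m)$, this proves \eqref{eq.fast}.

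\medskip
In the remaining cases $\alpha=0$, so $\rho_\infty\le c_0$. For $r,G\ge1$, define the set of scales at which \eqref{eq.scalar} is slow, and the largest ratio of an interval of such scales:
\begin{align*}
I(\mu,r,G)&=\{t\ge1:\ tE(\mu,r,t)\ge1/G\},\\
\Gamma(r,G)&=\sup\{\lambda\ge1:\ [s,\lambda s]\subseteq I(\mu,r,G)\text{ for some }\mu\in\Theta,\ s\ge1\}.
\end{align*}
We set $\Gamma=1$ if no such interval exists. Both $I$ and $\Gamma$ decrease with $r$ and increase with $G$, and both are semialgebraic by Lemma \ref{lem.sa}(a).

\paragraph{Case 2: $\alpha=0$, and some $r_0$ has $\Gamma(r_0,G)<\infty$ for all $G$.}
Enlarge $r_0$ so that $r_0>8kc_0$. Then \eqref{eq.modulus} gives $tE(\mu,r_0,t)\le r_0$ for all $\mu$ and $t$. By Lemma \ref{lem.sa}(b) and (c), there are integers $C_1,C_2$ such that $\Gamma(r_0,G)\le G^{C_1}$ for $G\ge2$, and every set $I(\mu,r_0,G)$ is a union of at most $C_2$ intervals.

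Fix $m\ge1$ and put $H=2T^{2^{-m}}$. Apply Lemma \ref{lem.enter} with $r=4r_0H$ and $J=2$, so that $\rho=81r^2$. For $j\ge2$ with $s_j<T$, let
\[
G_j=\frac{r_0H}{s_jE(\mu,r_0,s_j)}\in[H,\infty].
\]
By \eqref{eq.scalar} and the monotonicity of $E$, we have $s_{j+1}\ge G_js_j$. If $G_j\ge H^{2^m}$, then $s_{j+1}\ge T$.

Otherwise $H^{2^i}\le G_j<H^{2^{i+1}}$ for some $i\in\{0,\dots,m-1\}$. Then $s_j$ lies in $I(\mu,r_0,H^{2^{i+1}})$. The endpoints of each interval of this set have ratio at most $H^{2^{i+1}C_1}$, while the step multiplies $s_j$ by at least $H^{2^i}$. So each value of $i$ occurs at most $C_2(2C_1+1)$ times.

It follows that $s_M\ge T$ for $M=mC_2(2C_1+1)+3$ and every center. Then $T\eps_M\le r$, and Lemma \ref{lem.sets}(b) gives $\rho_M(T)\le81r^2=O(T^{2^{1-m}})$. This proves \eqref{eq.fast}.

\paragraph{Case 3: $\alpha=0$, and every $r$ has $\Gamma(r,G)=\infty$ for some $G$.}
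The infimum of such $G$ is a nondecreasing semialgebraic function of $r$. By Lemma \ref{lem.sa}(b), there is an integer $C_1\ge1$ with $\Gamma(r,r^{C_1})=\infty$ for all $r\ge2$.

We first bound where the long intervals start. Let $\zeta(r,\lambda)$ be the infimum of all $s$ such that $[s,\lambda s]\subseteq I(\mu,r,(2r)^{C_1})$ for some $\mu$. If $\bar r$ is the power of two in $[r,2r)$, then $I(\mu,\bar r,\bar r^{C_1})\subseteq I(\mu,r,(2r)^{C_1})$. Only finitely many $\bar r$ arise from $r\in[2,\lambda]$, so $\sup_{2\le r\le\lambda}\zeta(r,\lambda)$ is finite. This supremum is nondecreasing and semialgebraic in $\lambda$. Hence it is less than $\lambda^{C_2}$ for some $C_2$ and all $\lambda\ge2$.

Now fix $r\ge2$ and $M\ge1$, and put $G=(2r)^{C_1}$ and $\lambda=(rG)^M$. Choose $\mu$ and $s\le\lambda^{C_2}$ with $[s,\lambda s]\subseteq I(\mu,r,G)$. Let
\[
u_j=s(rG)^{j-1},\qquad U_j=W(\mu,r,u_j).
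\]
These sets decrease with $j$, and $u_{j+1}\eps(U_j)\ge r$ for $j\le M$. By \eqref{eq.hide}, every $\nu\in U_{j+1}$ satisfies $\frac r4\ip{\nu-\mu}a^2\le g_{U_j}(a)$ for all $a$. Moreover, $T\eps(U_M)\ge r$ as soon as $T\ge u_{M+1}=\lambda s$.

We have $\lambda s\le r^{C_3M}$ with $C_3=(2C_1+1)(C_2+1)$. So Lemma \ref{lem.sets}(a) gives $\rho_M(T)\ge r/(8k)$ whenever $T\ge r^{C_3M}$. Taking $r=T^{1/(C_3M)}$ proves \eqref{eq.slow}; if this value of $r$ is below $2$, the bound is trivial. \qed

\section{Examples}\label{sec.ex}

\subsection{The three types}\label{sec.types}
\paragraph{Type I: a linear bandit with known norm (cf.\ \cite{RT10}).}
Let $d\ge2$, and let $\calA$ and $\Theta$ be the spheres of radii $1$ and $1/2$. Then $\Delta(\theta,a)=\|a-2\theta\|^2/4$. Every $\nu\in S_2$ has $\Delta(\nu,2\mu)=\|\nu-\mu\|^2\le1/\rho$, so Lemma \ref{lem.sets}(b) gives $\rho_2(T)\le\sqrt T$.

Conversely, let $U=\{\nu\in\Theta:\|\nu-\mu\|\le h\}$ with $h=T^{-1/4}$. Then $g_U(a)\ge\frac14\max\{\|a-2\mu\|^2,h^2\}$. For $\nu\in U$ we get $|\ip{\nu-\mu}a|\le h(\|a-2\mu\|+h)\le4h\sqrt{g_U(a)}$. Lemma \ref{lem.sets}(a) gives $\rho_\infty(T)=\Omega(\sqrt T)$. Hence $\alpha_2=\alpha=1/2$.

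\paragraph{Type II: unrelated arms.}
Let $\calA$ be the standard basis and $\Theta=[0,1]^d$, with $d\ge2$. At the center $0$, each $g_j$ is constant, with $g_1=1$ and $g_{j+1}=\sqrt{g_j/\rho}$. So $\eps_M=\rho^{2^{1-M}-1}$. By Lemma \ref{lem.enter}, no center is worse by more than a factor $9$. Lemma \ref{lem.sets} then gives $\alpha_M=1/(2-2^{1-M})$, the exponent of \cite{PRCS16,GHRZ19}.

\paragraph{Type III: pricing with one unknown parameter (cf.\ \cite{BR12}).}
The price $x\in[\frac14,\frac12]$ has mean revenue $x-\vartheta x^2$, where $\vartheta\in[1,2]$. Its gap is $\vartheta(x-\frac1{2\vartheta})^2$, so a parameter interval of length $h$ has $\eps=\Theta(h^2)$. By \eqref{eq.rec}, $S_{j+1}$ is an interval of length $\Theta(\sqrt{\eps_j/\rho})$. Hence $\eps_{j+1}=\Theta(\eps_j/\rho)$, and Lemma \ref{lem.sets} gives $\alpha_M=1/M$.

\subsection{Intermediate rates for the problem-dependent regret}
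We prove Theorem \ref{thm.exotic}. The arms are the pairs $(\sigma,i)$ with $\sigma\in\{+,-\}$ and $0\le i\le p$. The class consists of the zero model and the models $\theta(\sigma,i,x,y)$, where $i\in[p]$, $0<x\le y\le1$, and $y=1$ if $i=1$. Such a model has weight $xy^2$. Its means are given below, and all other arms have mean zero.
\[
\begin{array}{c|ccc}
\text{arm}&(\sigma,i)&(\sigma,0)&(\sigma,i-1),\text{ if }i\ge2\\\hline
\text{mean}&-x&-xy^2&-y\\
\text{loss}&x^2y^2&x^2y^4&xy^3
\end{array}
\]
Information about arm $i-1$ thus lowers the price of arm $i$. Put $b(i,j)=\sum_{l=1}^i\binom{j-1}l$. This is nondecreasing in $i$, and
\[
b(0,j)=b(i,1)=0,\qquad b(i,j+1)=b(i,j)+b(i-1,j)+1\quad(i\ge1).
\]
We show that, for $M\ge2$,
\begin{equation}\label{eq.exotic}
\frac1{2k}\,T^{1/b(p,M+1)}\le\rho_M(T)\le4\,T^{1/b(p,M)}.
\end{equation}
Letting $M\to\infty$ gives $\rho_\infty\le4$. Since $b(p,M)=\Theta(M^p)$, the theorem then follows from Corollary \ref{cor.main}.

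\emph{Upper bound.} Let $\beta=T^{1/b(p,M)}$ and $\rho=4\beta$, and consider a center $\mu$ with $\eps_M>0$. Each of $S_1,\dots,S_M$ contains nonzero models of both signs, since otherwise some arm would have zero loss. So for $j<M$ and any arm $a$, some model in $S_{j+1}$ has mean zero at $a$. By \eqref{eq.rec} and the triangle inequality, every $\nu\in S_{j+1}$ satisfies $\ip\nu a^2\le g_j(a)/\beta$.

We claim that $g_j(\sigma,i)\le\beta^{-b(i,j)}$ for $i\in[p]$ and $j\le M$. This holds for $j=1$. Assume it for $j$, and consider the loss of arm $(\sigma,i)$ on $S_{j+1}$. Under a model with index $i$ it is at most $x^2y^2\le\beta^{-b(i,j)-1-b(i-1,j)}$. Under a model with index $i+1$ it is at most $xy^3\le y^4\le\beta^{-2b(i,j)-2}$. Both bounds are at most $\beta^{-b(i,j+1)}$, and all other losses are zero. This proves the claim, so $T\eps_M\le1$ and Lemma \ref{lem.sets}(b) applies.

\emph{Lower bound.} Let $\beta=T^{1/b(p,M+1)}$ and $x_{i,j}=\beta^{-b(i,j)/2}$. Take $\mu=0$ and
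\[
U_j=\{\theta(\sigma,i,x_{i,j},x_{i-1,j}):\ \sigma\in\{+,-\},\ i\in[p]\}.
\]
For $i\in[p]$ we have
\[
g_{U_j}(\sigma,i)\ge x_{i,j}^2x_{i-1,j}^2=\beta x_{i,j+1}^2,\qquad g_{U_j}(\sigma,0)\ge x_{1,j}^2=\beta x_{1,j+1}^2.
\]
The means of a model in $U_{j+1}$ are at most $x_{i,j+1}$ in absolute value at $(\sigma,i)$, and at most $x_{1,j+1}$ at $(\sigma,0)$. Also $T\eps(U_M)\ge T\beta x_{p,M+1}^2=\beta$. Lemma \ref{lem.sets}(a) at level $\beta$ completes the proof of \eqref{eq.exotic}. \qed

\subsection{Static grid}
We prove Theorem \ref{thm.static}. The parameter is $\vartheta\in[0,1]$. Each $x\in[0,1]$ is an arm with mean $\vartheta^3-(x-\vartheta)^4$, and one further arm $\circ$ has mean $\vartheta^3-\vartheta^8$. This is a semialgebraic problem with $d=6$ and optimal value $\vartheta^3$.

\emph{Adaptive grids.} Apply Lemma \ref{lem.enter} with $r=64$ and $J=2$ at a center with parameter $u$. Put $Q=u^{-8}\in[1,\infty]$. Every model in $W(\mu,r,s)$ has $|\vartheta^3-u^3|\le s^{-1/2}$. On this set, arm $\circ$ has gap at most $8\max\{1/Q,s^{-4/3}\}$. If $u>0$, then $|\vartheta-u|\le s^{-1/2}u^{-2}$, so arm $u$ has gap at most $Q/s^2$. By \eqref{eq.scalar},
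\[
s_{j+1}\ge\max\big\{2\min\{Q,s_j^{4/3}\},\ s_j^2/Q\big\}.
\]
Starting from $s_2\ge2$, the first term brings $s_j$ to $\min\{2Q,T\}$ in $O(\log\log T)$ steps. Once $s_j\ge2Q$, the second term squares $s_j/Q$ at every step. So $s_M\ge T$ for some $M=O(\log\log T)$ that does not depend on $u$. Lemma \ref{lem.sets}(b) gives $\rho_M(T)=O(1)$, and Theorem \ref{thm.upper} gives polylogarithmic regret.

\emph{Static grids.} Suppose that a policy on a static grid has minimax regret $R$, and put $\rho=5e^{130}(R+1)$. We claim that
\begin{equation}\label{eq.static}
t_{j+1}\le16\rho\max\{t_j,\rho^4\},\qquad0\le j<M.
\end{equation}
This gives $T\le(16\rho)^{M+4}$, so polylogarithmic regret requires $M=\Omega(\log T/\log\log T)$.

Fix $j$ and let $u=\max\{t_j,\rho^4\}^{-1/8}\le\frac12$. Let $\mu$ and $\nu$ be the models with parameters $u$ and $u+u^2$, and let $L(a)$ be the average of their two gaps at $a$. Then $L\ge u^8/16$ everywhere. The optimal values differ by at most $7u^4$, and the gaps at $a$ differ by at most $\min\{8u^2,2L(a)\}$. Therefore
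\[
\ip{\nu-\mu}a^2\le98u^8+32u^2L(a).
\]
If \eqref{eq.static} fails, the first time $\tau$ with $\sum_{t\le\tau}L(a_t)\ge\rho$ satisfies $\tau\le t_{j+1}$. The two events $\{\sum_{t\le\tau}\Delta(\theta,a_t)\ge\rho\}$, $\theta\in\{\mu,\nu\}$, cover the sample space, and they are determined at the stopping time $\min\{\tau-1,t_j\}$. Up to that time, the sum of $\ip{\nu-\mu}{a_t}^2$ is at most $98u^8t_j+32u^2\rho\le130$. Lemma \ref{lem.change} and \eqref{eq.markov} give $1\le2\sqrt{e^{130}R/\rho}$, which contradicts the choice of $\rho$. \qed

\begin{thebibliography}{EKMM21}\small
\bibitem[AK08]{AK08} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem[APS11]{APS11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[BCR98]{BCR98} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
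\bibitem[BFP+14]{Bar14} G. Bart\'ok, D. P. Foster, D. P\'al, A. Rakhlin and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 2014.
\bibitem[BK76]{BK76} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. \emph{Math. Oper. Res.}, 1976.
\bibitem[BPR06]{BPR06} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer, 2006.
\bibitem[BR12]{BR12} J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Oper. Res.}, 2012.
\bibitem[CDS13]{CDS13} N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. \emph{NeurIPS}, 2013.
\bibitem[CMP17]{CMP17} R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
\bibitem[CP19]{CP19} Y.-J. Chang and S. Pettie. A time hierarchy theorem for the LOCAL model. \emph{SIAM J. Comput.}, 2019.
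\bibitem[EKMM21]{EKMM21} H. Esfandiari, A. Karbasi, A. Mehrabian and V. Mirrokni. Regret bounds for batched bandits. \emph{AAAI}, 2021.
\bibitem[FGH23]{FGH23} D. J. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
\bibitem[FHW22]{FHW22} Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. \emph{NeurIPS}, 2022.
\bibitem[FKQR21]{FKQR21} D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.
\bibitem[GGN21]{GGN21} R. Ghuge, A. Gupta and V. Nagarajan. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115.
\bibitem[GHRZ19]{GHRZ19} Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. \emph{NeurIPS}, 2019.
\bibitem[GL97]{GL97} T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 1997.
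\bibitem[H+20]{Han20} Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
\bibitem[HKL+11]{Han11} K. A. Hansen, M. Kouck\'y, N. Lauritzen, P. B. Miltersen and E. Tsigaridas. Exact algorithms for solving stochastic games. \emph{STOC}, 2011.
\bibitem[JM24]{JM24} R. Jiang and C. Ma. Batched nonparametric contextual bandits. arXiv:2402.17732.
\bibitem[KLK20]{KLK20} J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. \emph{COLT}, 2020.
\bibitem[KW60]{KW60} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem[LM14]{LM14} T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. \emph{NeurIPS}, 2014.
\bibitem[MCS26]{MCS26} C. Ma, K. Chen and J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627.
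\bibitem[PRCS16]{PRCS16} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 2016.
\bibitem[RT10]{RT10} P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. \emph{Math. Oper. Res.}, 2010.
\bibitem[RYZ21]{RYZ21} Y. Ruan, J. Yang and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. \emph{STOC}, 2021.
\bibitem[XWY23]{XWY23} N. Xiong, Z. Wang and Z. Yang. A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
\bibitem[ZFLM22]{ZFLM22} Y. Zhu, D. J. Foster, J. Langford and P. Mineiro. Contextual bandits with large action spaces: made practical. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Auxiliary Lemmas}\label{app.aux}
The results of this appendix are standard. The Kiefer--Wolfowitz theorem, used in the proof of Theorem \ref{thm.upper}, states that a compact set $X$ spanning $\bR^n$ carries a finitely supported distribution whose second moment matrix $Q$ satisfies $x^\top Q^{-1}x\le n$ on $X$. For a bounded set $X$, moving the support points slightly from the closure into $X$ gives the bound $2n$.

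\begin{lemma}[\cite{AK08}]\label{lem.spanner}
Every nonempty bounded subset $X$ of a real vector space of dimension at most $n$ has a spanner $x_1,\dots,x_n\in X$, with repetitions allowed.
\end{lemma}
\begin{proof}
Within the span of $X$, choose a basis from $X$ whose determinant has at least half the supremal absolute value. Cramer's rule bounds all coefficients by $2$. Pad the tuple with arbitrary elements of $X$.
\end{proof}

\begin{lemma}\label{lem.change}
Let $\tau\le T$ be a stopping time and $A\in\calF_\tau$. If $\sum_{t\le\tau}\ip{\nu-\mu}{a_t}^2\le z$ on $A$, then $\bP_\mu(A)^2\le e^z\,\bP_\nu(A)$.
\end{lemma}
\begin{proof}
Let $\delta_t=\ip{\mu-\nu}{a_t}$, and let $\xi_t$ be the reward noise under $\nu$. The likelihood ratio on $\calF_\tau$ is $Z=\exp\sum_{t\le\tau}(\delta_t\xi_t-\delta_t^2/2)$. On $A$ we have $Z^2\le e^z\exp\sum_{t\le\tau}(2\delta_t\xi_t-2\delta_t^2)$. The last exponential is a stopped martingale of mean one. By the Cauchy--Schwarz inequality, $\bP_\mu(A)^2=(\bE_\nu[Z\mathbf 1_A])^2\le e^z\bP_\nu(A)$.
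\end{proof}

Parts (a)--(c) of the next lemma can be found in \cite[Chapters 2 and 5]{BCR98}. Part (d) is the one-block case of \cite[Theorem 14.16]{BPR06}.

\begin{lemma}\label{lem.sa}
(a) A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic. Rational coefficients are preserved.

(b) A nondecreasing semialgebraic function $f:[2,\infty)\to\bR$ satisfies $f(x)<x^C$ for some integer $C$ and all $x\ge2$.

(c) If $X\subseteq\bR^n\times\bR$ is semialgebraic, its fibers $\{t:(y,t)\in X\}$ are unions of a uniformly bounded number of intervals, where points count as intervals.

(d) Consider a formula with two free variables and one block of $n$ existentially quantified real variables. Suppose that its polynomials have degree at most $\delta\ge2$ and integer coefficients of at most $b$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have degree $\delta^{O(n)}$ and integer coefficients of $b\,\delta^{O(n)}$ bits.
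\end{lemma}

\section{Proof of Main Lemmas}\label{app.main}

\subsection{Proof of Lemma \ref{lem.sets}}
(a) The functions $\ell(\theta,\cdot)$ are affine on $\calA$ with values in $[0,1]$. They therefore form a bounded subset of a space of dimension at most $k$. By Lemma \ref{lem.spanner} and nonnegativity, each $U_j$ contains a tuple $B_j$ with $g_{U_j}\le2kL_{B_j}$. These tuples form a ladder of level $\rho/(2k)$. If $U_1=U_2$, choose $B_1=B_2$.

(b) Take a ladder of level $\rho'\ge\rho$, and run \eqref{eq.rec} at its center. If the models of $B_j$ lie in $S_j$, then $L_{B_j}\le g_j$, so by \eqref{eq.ladder} the models of $B_{j+1}$ lie in $S_{j+1}$. By induction $L_{B_M}\le g_M$, and hence $\rho'\le T\eps_M$. \qed

\subsection{Proof of Lemma \ref{lem.det}}
Repeating the tuple $B_1=B_2$ gives ladders of every length, so $\rho_\infty\le\rho_M$. For the other inequality we may assume that $\calA$ spans $\bR^d$; otherwise take the determinants below within its span, which only improves the bound.

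Fix $\rho_0>2k\rho_\infty(T)$ and $G>d^2T^{d/(M-1)}$, and put $\rho=G\rho_0$. By Lemma \ref{lem.sets}(b), it suffices to show that $T\eps_M\le\rho$ for every center. Suppose that this fails at $\mu$. Then $1/T\le g_M\le\cdots\le g_1\le1$, so the numbers
\[
D_j=\sup_{b_1,\dots,b_d\in\calA}\frac{|\det(b_1,\dots,b_d)|}{\prod_i\sqrt{g_j(b_i)}}
\]
are positive and finite, and $D_M\le T^{d/2}D_1$.

Let $j<M$. Since $T\eps_{j+1}\ge\rho_0>2k\rho_\infty(T)$, the hypothesis of Lemma \ref{lem.sets}(a) fails for $U_1=U_2=S_{j+1}$ at level $\rho_0$. So some $\nu\in S_{j+1}$ and $a\in\calA$ satisfy $\rho_0\ip{\nu-\mu}a^2>g_{j+1}(a)$. For any basis $b_1,\dots,b_d$ in $\calA$, write
\[
\frac a{\sqrt{g_{j+1}(a)}}=\sum_{i=1}^dc_i\frac{b_i}{\sqrt{g_j(b_i)}},
\]
and take the inner product with $\sqrt\rho\,(\nu-\mu)$. The left side exceeds $\sqrt G$ in absolute value. By \eqref{eq.rec}, the right side is at most $\sum_i|c_i|$ in absolute value. Hence some $|c_i|$ exceeds $\sqrt G/d$.

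Replacing that $b_i$ by $a$, and using $g_{j+1}\le g_j$ on the other basis vectors, gives $D_{j+1}\ge(\sqrt G/d)D_j$. Therefore $(G/d^2)^{(M-1)/2}\le T^{d/2}$, contrary to the choice of $G$. \qed

\subsection{Proof of Lemma \ref{lem.exponent}}
For $\lambda\ge1$, a ladder of level $\rho$ and horizon $\lambda T$ is also a ladder of level $\rho/\lambda$ and horizon $T$. Hence $\rho_M(T)\le\rho_M(\lambda T)\le\lambda\rho_M(T)$, and $\rho_M$ is continuous. Also $1\le\rho_M(T)\le T$.

The first condition in \eqref{eq.ladder} is a relation among $(\mu,B_j,B_{j+1},\rho)$, and the second is a relation among $(B_M,\rho,T)$. By Lemma \ref{lem.sa}(a), these relations and membership in $\Theta$ have quantifier-free descriptions with integer coefficients that do not depend on $M$. So the set
\[
X_M=\{(T,\rho):\ T\ge1,\text{ and either }\rho\le1\text{ or a ladder of length }M,\text{ level }\rho\text{ and horizon }T\text{ exists}\}
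\]
is defined by one existential block of $d+Mkd$ variables, with bounded degrees and coefficients. By Lemma \ref{lem.sa}(d), it has a quantifier-free description with degrees and bit sizes at most $D=2^{CM}$, for a suitable integer $C$.

The point $(T,\rho_M(T))$ lies on the boundary of $X_M$. Some nonzero polynomial of the description must vanish there, since otherwise all signs would be locally constant. This polynomial has at most $(D+1)^2$ terms, none of which vanishes at the point. So its two largest terms differ in absolute value by a factor of at most $(D+1)^2$. Its coefficients have absolute values in $[1,2^D]$. With $x=\log_2T$ and $y=\log_2\rho_M(T)$, we obtain integers $(i,j)\ne(0,0)$ with $|i|,|j|\le D$ and
\[
|ix+jy|\le D+2\log_2(D+1)\le3D.
\]

Let $x\ge12D^3$. Then $j\ne0$, so $y/x$ lies within $3D/x\le1/(4D^2)$ of a fraction with denominator at most $D$. Distinct such fractions are at least $1/D^2$ apart, and $y/x$ is continuous in $x$. Hence the fraction is the same for all $x\ge12D^3$. Call it $\alpha_M$. Then $|y-\alpha_Mx|\le3D$, and $0\le y\le x$ gives $\alpha_M\in[0,1]$.

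The same argument applies to $\rho_\infty$, which is defined by a single fixed formula. \qed

\subsection{Proof of Lemma \ref{lem.enter}}
Let $e_j=9\rho^{2^{1-j}-1}$. We show by induction that $g_j\le2\Delta(\mu,\cdot)+e_j$. This is clear for $j=1$. Assume it for $j$, and put $u=\frac1{2\rho}+\sqrt{e_j/\rho}$. For $\nu\in S_{j+1}$ and every arm $a$,
\[
|\ip{\nu-\mu}a|\le\sqrt{2\Delta(\mu,a)/\rho}+\sqrt{e_j/\rho}\le\Delta(\mu,a)+u.
\]
Therefore $v(\mu)-2\Delta(\mu,a)-u\le\ip\nu a\le v(\mu)+u$ for all $a$, which gives $\Delta(\nu,a)\le2\Delta(\mu,a)+2u$. Since $e_j\ge1/\rho$, we have $2u\le3\sqrt{e_j/\rho}=e_{j+1}$. This completes the induction.

For the stated budget, $e_J=1/r$ and $\rho\ge9r$. Evaluating $g_J$ at an optimal arm of $\mu$ gives $\eps_J\le1/r$, that is, $s_J\ge r^2/4$. The sequence $s_j$ is nondecreasing because the sets $S_j$ are nested.

Let $j\ge J$ and $\nu\in S_{j+1}$. For every arm $a$,
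\[
r\ip{\nu-\mu}a^2\le g_J(a)/9\le\Delta(\mu,a)+1/r.
\]
Since $\mu$ and $\nu$ both lie in $S_j$, we also have $|v(\nu)-v(\mu)|\le\sqrt{g_j(a)/\rho}+g_j(a)$. Taking the infimum over $a$ and using $\eps_j\le1/r$ gives $|v(\nu)-v(\mu)|\le2\sqrt{\eps_j/r}=s_j^{-1/2}$. Thus $S_{j+1}\subseteq W(\mu,r,s_j)$, and \eqref{eq.scalar} follows. \qed

\subsection{Proof of Lemma \ref{lem.hide}}
We may assume that $\eps(U)>0$. Fix an arm $a$ and put $g=g_U(a)\ge\eps(U)$. Both $\Delta(\mu,a)$ and $\Delta(\nu,a)$ lie in $[0,g]$. If $g\ge1/r$, the definition of $W$ gives $r\ip{\nu-\mu}a^2\le2g$. If $g<1/r$, we use the identity
\[
\ip{\nu-\mu}a=\big(v(\nu)-v(\mu)\big)+\big(\Delta(\mu,a)-\Delta(\nu,a)\big)
\]
to obtain
\[
\ip{\nu-\mu}a^2\le\frac2t+2g^2\le\Big(\frac2{t\eps(U)}+\frac2r\Big)g.
\]
In both cases \eqref{eq.hide} holds.

Now take $U=W(\mu,r,t)$. Inequality \eqref{eq.modulus} is trivial if $\eps(U)=0$. Otherwise, by \eqref{eq.hide}, Lemma \ref{lem.sets}(a) applies to $U_1=U_2=U$ with horizon $t$ and level $\frac14\min\{r,t\eps(U)\}$. This gives \eqref{eq.modulus}. \qed

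\end{document}
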